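# Undecidable Infinite-Horizon Control Problems for Discrete-Time Systems with Colored Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon linear quadratic control when the input matrix carries colored multiplicative noise. The model is known, all past noise is observed, and any adapted control is allowed. For white noise, linear matrix inequalities decide both finiteness of the optimal cost and mean-square stabilizability. We prove that for colored noise both questions are undecidable, for every fixed input delay $d\ge0$ and in fixed (large) dimensions. Finiteness of the cost from a given initial state is undecidable for Gaussian moving-average noise of order $d+3$. Stabilizability from all initial states is undecidable for one fixed stable autoregressive noise with $\pm1$ innovations. Hence no computable hierarchy of rational matrix inequalities characterizes either property.

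## I. INTRODUCTION

Linear quadratic (LQ) control with multiplicative noise goes back to Wonham [1]. When $\omega_k$ is white, the system

$$x_{k+1}=(A_0+A_1\omega_k)x_k+(B_0+B_1\omega_k)u_{k-d}\tag{1}$$

has an effective theory. Mean-square stabilizability is equivalent to a linear matrix inequality (LMI) [2], and Riccati-type equations handle any input delay [3]. Similar tests exist when the coefficients follow an observed finite Markov chain [4].

Li, Xu and Zhang [5], [6] took up the finite-horizon problem for the colored model

$$x_{k+1}=(A_0+A_1\omega_k)x_k+(B_0+B_1\omega_k+B_2\omega_{k-1})u_{k-d}.\tag{2}$$

The natural goal of this line of work is a solvability and stabilization test for colored noise comparable to the test for (1). Li, Lu and Su [7] note how little is known in this direction. They obtain an algebraic Riccati equation for a different, "quasi-colored" noise, which they reduce to the white case. For coefficients driven by a Markov chain on a general state space there are Riccati equations whose unknown is a function on that space [8], but these are not finite tests.

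We show that no test exists in general. Undecidability is known in other parts of control theory [9], for example with controlled switching [10], constraints [11] or partial observation [12]. The problems below have none of these features. They are fully observed, unconstrained and convex, and their weights are $Q=R=I$.

Firstly, for Gaussian moving-average noise of order $d+3$, it is undecidable whether the optimal cost from a given initial state is finite. Without delay, this is (2) with just two more terms, $B_3\omega_{k-2}+B_4\omega_{k-3}$. Secondly, suppose that $\omega_k=\pm1$ and that $\omega_{k-1}$ in (2) is replaced by the output of a certain fixed stable filter. Then stabilizability from all initial states is undecidable, even when only one column of $B_0$ varies. Finally, in both settings the positive instances are not recursively enumerable, so they admit no complete system of finite certificates.

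Section II treats moving-average noise, Section III treats autoregressive noise, and Section IV concludes.

*Notations:* The variables $\omega_k$, $k\in\mathbb Z$, are i.i.d. with zero mean and unit variance, and $\mathcal F_k=\sigma(\omega_j:j\le k)$. A control is a sequence of $\mathcal F_{k-1}$-measurable vectors $u_k$, $k\ge0$. The initial data $(x_0,u_{-1},\dots,u_{-d})$ are deterministic. A prime denotes transposition, and $C$ is a positive constant that may change from line to line. The cost is

$$J=\sum_{k=0}^\infty E\big(|x_k|^2+|u_k|^2\big).$$

Any other positive definite weights give the same notion of finite cost. For an integer $\Lambda\ge2$, initial data are called

- *$\Lambda$-stabilizable* if some control gives $\sup_k\Lambda^kE(|x_k|^2+|u_k|^2)<\infty$;
- *$\Lambda$-divergent* if every control gives $\sup_k\Lambda^{-k}E|x_k|^2=\infty$.

Other symbols are local to their section.

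## II. Moving-Average Case

Let $\omega_k$ be standard Gaussian, and consider

$$x_{k+1}=(A_0+A_1\omega_k)x_k+\Big(B_0+\sum_{j=0}^{q}B_{j+1}\omega_{k-j}\Big)u_{k-d}.\tag{3}$$

**Problem 1:** Given rational matrices and initial data, decide whether some control makes $J$ finite for (3).

**Remark 1:** For $q=0$ this is decidable by a standard argument. After augmenting the state we may take $d=0$. The cost can then be made finite if and only if there is a matrix $S=\begin{bmatrix}X&U'\\U&V\end{bmatrix}\ge0$ with

$$X=x_0x_0'+\sum_{i=0}^1[A_i\ B_i]\,S\,[A_i\ B_i]'.$$

For necessity, sum the second moments of $(x_k,u_k)$ over $k$. For sufficiency, use $u_k=UX^\dagger x_k$, which gives $\sum_kE\,x_kx_k'\le X$.

We reduce from Post's correspondence problem with seven pairs, PCP(7). An instance consists of binary words $(U_j,V_j)$, $1\le j\le7$. A solution is a nonempty index sequence with $U_{j_1}\cdots U_{j_t}=V_{j_1}\cdots V_{j_t}$. The existence of a solution is undecidable [13].

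Two standard devices are needed. The first is the cyclic reformulation of a periodic system [14], which applies equally to the model of Section III.

**Lemma 1:** Suppose that the matrices $A_i,B_i$ are $L$-periodic in $k$. Let $\Sigma_\phi$ be the system that uses, at time $k$, the matrices of time $k+\phi$. There is a time-invariant system of the same form which, up to time-dependent permutations of coordinates, is the direct sum of $\Sigma_0,\dots,\Sigma_{L-1}$. The summands share the noise and have separate inputs.

**Proof:** Take $L$ state blocks and $L$ input blocks. Compute block $j+1\pmod L$ of the next state from the $j$th state and input blocks, using the matrices of time $j$. Then block $k+\phi\pmod L$ at time $k$ follows $\Sigma_\phi$. ∎

The second device performs division by means of equations that are affine in the noise.

**Lemma 2:** Let $\mathcal M$ be a finite set of Laurent monomials in some noise values. Suppose that $1\in\mathcal M$ and that $\mathcal M$ is connected under multiplication and division by single variables. Let $D=\sum_{m\in\mathcal M}D_m m$. If $D$ and the noise values are nonzero, then the equations

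$$v_{\omega m}=\omega v_m\quad(\omega\text{ a variable};\ m,\omega m\in\mathcal M),\qquad\sum_mD_mv_m=y\tag{4}$$

have the unique solution $v_m=my/D$.

**Proof:** The first group of equations says that $v_m=mv_1$. The last equation then says that $Dv_1=y$. ∎

**Theorem 1:** Let $\omega_k$ be standard Gaussian, fix $d\ge0$ and $\Lambda\ge2$, and put $q=d+3$. From each instance of PCP(7) one can compute a system (3) with rational matrices, whose dimensions and initial data do not depend on the instance, such that $J$ can be made finite if and only if the instance has no solution. The initial data are $\Lambda$-stabilizable if there is no solution, and $\Lambda$-divergent otherwise. In particular, Problem 1 is undecidable.

**Proof:** We build a plant that forces the controller to multiply part of the state by prescribed rational functions of the noise. Their product concentrates on noise paths that imitate a candidate solution. A true solution then produces a singularity that is not square integrable.

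*Encoding.* We use the familiar encoding of words by affine maps [15], [16]. Each letter $j\in\{0,\dots,8\}$ acts on $\mathbb Z^2$ by $(X,Y)\mapsto(\alpha_jX+a_j,\ \beta_jY+b_j)$, where

$$(\alpha_j,a_j,\beta_j,b_j)=\begin{cases}(0,1,0,1),&j=0,\\(2^{|U_j|},[U_j],2^{|V_j|},[V_j]),&1\le j\le7,\\(1,-1,1,-1),&j=8.\end{cases}$$

Here $|U|$ and $[U]$ are the length and the binary value of $U$. Let $N\ge2$ be an integer bounding the absolute values of all these numbers. Put $c_0=0$, and $c_j=\beta_j/\alpha_j\in(0,N]$ for $j\ge1$.

Write $i\to j$ if $i\le7$ and $1\le j\le7$, or if $i\ge1$ and $j=8$. A word $w=j_1\cdots j_t$ is *legal* if $j_1=0$ and $j_1\to\cdots\to j_t$. Let $(X_i,Y_i)$ be the point reached after its first $i$ letters. Induction gives $|Y_i|+1\le N^{2i}$.

The letter $0$ produces $(1,1)$, the letters $1,\dots,7$ append binary words, and the letter $8$ decrements both coordinates. So the instance has a solution if and only if some legal word ending in $8$ reaches $(0,0)$.

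*The plant.* Call the transition in which $u_n$ acts *stage $n$*. Since $q=d+3$, its input matrix may depend affinely on $\omega_{n-1},\omega_{n-2},\omega_{n-3}$. These values are known when $u_n$ is chosen. Put

$$\delta_t=\omega_{2t-1},\quad\chi_t=\omega_{2t},\quad\mu_t=1/\delta_t,\quad\theta(s)=\frac1{1+s^2},\quad\gamma=\frac1{\Lambda N^{21}},$$

$$e_t^j=\mu_t-c_j\mu_{t-1},\qquad f_t^j=\mu_t^2(\chi_t-\alpha_j\chi_{t-1}-a_j-b_j\delta_t),\qquad T_t=(\delta_t^2+\mu_t^2\chi_t^2)^{-3}.$$

The state contains scalars $y_0,\dots,y_8$ and $o$, and a shift register of length $d+3$. Initially the first register cell equals $1$, and all other initial data are zero. The last cell, denoted by $\iota$, is therefore $1$ at the beginning of stage $2$ and is $0$ at all other times.

We wish to enforce the following updates. At stage $2t$,

$$y_0\leftarrow\gamma\mu_t\theta(e_t^0)^3\iota,\qquad y_j\leftarrow\gamma\mu_t\theta(e_t^j)^6\sum_{i\to j}y_i\ \ (j\ge1),\qquad o\leftarrow T_{t-1}y_8.\tag{5}$$

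At stage $2t+1$,

$$y_j\leftarrow\gamma\mu_t\theta(f_t^j)^6y_j\ \ (0\le j\le8),\qquad o\leftarrow0.\tag{6}$$

Each nonzero update consists of three or six successive divisions by a Laurent polynomial in the three available noise values. Write each division in the form (4), with the following monomials. Exponents are nonnegative unless stated otherwise.

- For $1+(e_t^j)^2$, use $\mu_t^a\mu_{t-1}^b$ with $a+b\le2$, and with $b=0$ if $j=0$.
- For $1+(f_t^j)^2$, use $\mu_t^a\chi_t^b\chi_{t-1}^c$ with $a\le4$ and $b+c\le2$.
- For $\delta_t^2+\mu_t^2\chi_t^2$, use $\mu_t^a\chi_t^b$ with $-2\le a\le2$ and $b\le2$.

Make every unknown $v_m$ an input coordinate. The plant sets each new $y_j$ to $\gamma$ times the unknown $v_{\mu_t}$ of its last division. At even stages it sets $o$ to the unknown $v_1$ of its last division.

The plant also writes the residuals of all the equations (4) into a state block $p$. One more state block obeys

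$$\bar p_{k+1}=\Lambda\bar p_k+\omega_kp_k.\tag{7}$$

After padding with zeros, this is a $2$-periodic system of the form (3), of fixed dimensions. By Lemma 2, almost surely there is exactly one input at each stage with zero residuals, and it produces (5) and (6). We apply Lemma 1 with zero initial data for $\Sigma_1$. It then suffices to study $\Sigma_0$.

*A change of variables.* For a legal word $w=j_1\cdots j_t$, write $e_i=e_i^{j_i}$ and $f_i=f_i^{j_i}$, and set

$$\Pi_w=\theta(e_1)^3\prod_{i=2}^t\theta(e_i)^6\prod_{i=1}^t\mu_i^2\,\theta(f_i)^6\ \ge0 .$$

If all residuals vanish, then after stage $2t+1$

$$y_j=\gamma^{2t}\sum_{w}\Pi_w,\tag{8}$$

where the sum is over legal words of length $t$ ending in $j$.

The map $(\delta_1,\chi_1,\dots,\delta_t,\chi_t)\mapsto(e_1,f_1,\dots,e_t,f_t)$ is triangular and is a bijection up to null sets. Its Jacobian has absolute value $\prod_i\mu_i^4$. Hence, for any nonnegative function $\Phi$ of these variables,

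$$E[\Pi_w^2\Phi]=\int\Phi\,g\;\theta(e_1)^6\prod_{i=2}^t\theta(e_i)^{12}\prod_{i=1}^t\theta(f_i)^{12}\,de\,df,\tag{9}$$

where $g$ is the Gaussian density evaluated at $(\delta_1,\chi_1,\dots,\delta_t,\chi_t)$.

*A tracking estimate.* Let

$$Z=\prod_{i=2}^t(1+|e_i|)\prod_{i=1}^t(1+|f_i|).$$

Note that $e_1$ does not occur in $Z$. Iterating $\mu_i=c_{j_i}\mu_{i-1}+e_i$ gives

$$|\mu_t|\le N^t(|\mu_i|+Z),\qquad1\le i\le t.\tag{10}$$

The errors $\Delta_i=\chi_i-X_i-Y_i\delta_i$ satisfy $\Delta_1=f_1\delta_1^2$. For $i\ge2$, the identity $\alpha_{j_i}\delta_{i-1}-\beta_{j_i}\delta_i=\alpha_{j_i}e_i\delta_{i-1}\delta_i$ gives

$$\Delta_i=\alpha_{j_i}\Delta_{i-1}+\alpha_{j_i}Y_{i-1}e_i\delta_{i-1}\delta_i+f_i\delta_i^2 .$$

It follows that $|\Delta_t|\le N^{2t}Z\max_{i\le t}\delta_i^2$. If $|\mu_t|\ge2N^tZ$, then (10) gives $|\delta_i|\le2N^t|\delta_t|$ for all $i\le t$. Therefore

$$|\mu_t|\ge2N^tZ\quad\Longrightarrow\quad|\mu_t\chi_t-(\mu_tX_t+Y_t)|\le\frac{4N^{4t}Z}{|\mu_t|}.\tag{11}$$

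*"Necessity":* Suppose that the instance has a solution and that some control gives $E|x_k|^2\le C\Lambda^k$. By (7),

$$E|\bar p_{k+1}|^2=\Lambda^2E|\bar p_k|^2+E|p_k|^2.$$

A residual that is nonzero with positive probability would thus cause growth of order $\Lambda^{2k}$. So all residuals vanish almost surely, and (8) holds.

Fix a legal word $w$ of length $t$ that ends in $8$ and reaches $(0,0)$. In this paragraph constants may depend on $w$. Restrict the integral (9) to the region where $e_1$ is large and positive and all other variables lie in $[-1,1]$. There $Z\le4^t$, and every $\mu_i$ is comparable to $e_1$. Applying (11) to each prefix of $w$ shows that all $\chi_i$ are bounded. The $\delta_i$ are bounded too, so $g$ is bounded away from zero. Since $X_t=Y_t=0$, (11) also gives $|\mu_t\chi_t|\le C/e_1$, and hence $T_t\ge e_1^6/C$. Thus

$$E[\Pi_w^2T_t^2]\ge\frac1C\int_C^\infty\frac{e_1^{12}}{(1+e_1^2)^6}\,de_1=\infty .$$

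All terms of (8) are nonnegative, so $E\,o^2=\infty$ after stage $2t+2$. This contradiction shows that the initial data are $\Lambda$-divergent.

*"Sufficiency":* Suppose that there is no solution, and use the control with zero residuals. It is adapted, because $u_n$ depends only on the $\omega_j$ with $j\le n-1$.

Let $w$ be legal and end in $8$, so that $(X_t,Y_t)\ne(0,0)$. If $|\mu_t|\ge8N^{4t}Z$, then $|\mu_t|\ge|Y_t|+1$, and integrality gives $|\mu_tX_t+Y_t|\ge1$. By (11), $|\mu_t\chi_t|\ge1/2$, so $T_t\le64$. If $|\mu_t|<8N^{4t}Z$, we use $T_t\le\mu_t^6$. In both cases

$$T_t\le(8N^{4t}Z)^6.\tag{12}$$

The inputs vanish before stage $2$ and are bounded at stage $2$. Now let $n\in\{2t+1,2t+2\}$ with $t\ge1$, and put $\Omega_n=\prod_{l=1}^3(1+|\omega_{n-l}|)$. We use the three lists of monomials and the inequality

$$(1+\mu_{t+1}^2+\mu_t^2)\,\theta(e_{t+1}^j)\le C(1+\mu_t^2).$$

They give

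$$|u_n|\le C\,\Omega_n^4(1+|\mu_t|)^4\big(|y|+\mathbf 1_{\{n=2t+2\}}T_t|y_8|\big),\tag{13}$$

where $y=(y_0,\dots,y_8)$ is taken at the beginning of the stage.

Consider $n=2t+2$. Insert (8) into (13) and apply the Cauchy–Schwarz inequality to the sum, which has at most $8^t$ terms. For each word, (10) with $i=1$ gives $1+|\mu_t|\le2N^t(1+|e_1|)Z$. For words ending in $8$ we also have (12). After integrating out the noise values that do not occur in $\Pi_w$, the product $\Omega_n^8g$ is bounded uniformly in $t$. Finally,

$$\int(1+|s|)^8\theta(s)^6ds<\infty,\qquad\int(1+|s|)^{20}\theta(s)^{12}ds\le2^{10}\int\theta(s)^2ds<2^{11}.$$

So (9) yields

$$E|u_n|^2\le C\gamma^{4t}\,8^{2t}N^{8t}N^{48t}2^{22t}\le C\gamma^{4t}N^{84t}=C\Lambda^{-4t}.$$

For $n=2t+1$, each term of (8) lacks its last factor $\gamma\mu_t\theta(f_t)^6$. We then change only the first $2t-1$ variables, with Jacobian $\mu_t^2\prod_{i<t}\mu_i^4$. Formula (9) and estimate (10) hold with $f_t$ omitted, and the same bound follows.

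The coordinates $y_j$ and $o$ are constant multiples of inputs, $p=\bar p=0$, and the shift register empties in finite time. Hence the initial data are $\Lambda$-stabilizable. ∎

**Remark 2:** The mode (7) cannot be stabilized once it is excited. Theorem 1 therefore concerns a given initial state. The next section treats all initial states by a different mechanism.

## III. Autoregressive Case

Now let $P(\omega_k=1)=P(\omega_k=-1)=1/2$, and consider

$$x_{k+1}=(A_0+A_1\omega_k)x_k+(B_0+B_1\omega_k+B_2\xi_{k-1})u_{k-d},\tag{14}$$

$$\xi_k=\sum_{j\ge0}\binom{j+r-1}{r-1}\rho^j\omega_{k-jL},\qquad\rho=\tfrac34 .\tag{15}$$

Thus $\xi$ is the bounded stationary solution of $(1-\rho\mathsf D^L)^r\xi=\omega$, where $\mathsf D$ is the backward shift. Setting $\rho=0$ would give (2).

**Problem 2:** Given rational matrices, decide whether (14) is mean-square stabilizable, that is, whether $J$ can be made finite for all initial data.

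By the Davis–Putnam–Robinson–Matiyasevich theorem [17], there is an integer polynomial $p$ in $\nu+1$ variables such that

$$\mathcal H=\{n\in\mathbb N:\ p(n,\cdot)\text{ has a zero in }\mathbb Z^\nu\}$$

is recursively enumerable and undecidable. Fix such a $p$, and in (15) take

$$r=2\deg p+1,\qquad L=(\nu+2)(d+2).$$

**Theorem 2:** Fix $d\ge0$ and $\Lambda\ge2$, and let the noise be as above. From $n\in\mathbb N$ one can compute a system (14) with rational matrices, in which only one column of $B_0$ depends on $n$, that is mean-square stabilizable if and only if $n\notin\mathcal H$. If $n\notin\mathcal H$, all initial data are $\Lambda$-stabilizable. If $n\in\mathcal H$, some initial data are $\Lambda$-divergent. In particular, Problem 2 is undecidable.

**Proof:** The main part of the plant state will be a polynomial, and the quantity that is hard to control will be its value at the current state of the noise filter. We construct an $L$-periodic system and apply Lemma 1.

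*The filter state.* Put $\epsilon_k=(1+\omega_k)/2\in\{0,1\}$ and $v(j)=(1,j,\dots,j^{r-1})'$. Define an invertible rational matrix $S$ and a rational vector $h$ by

$$Sv(j)=v(j+1),\qquad h'v(j)=\binom{j+r-1}{r-1}.$$

Then $h'v(0)=1$. Set

$$\eta_k=\sum_{j\ge0}\rho^j\epsilon_{k-jL}v(j)=\rho S\eta_{k-L}+\epsilon_kv(0),\qquad\zeta_k=h'\eta_k=\tfrac12(\xi_k+4^r).$$

The *age* of $\eta_k$ is the least $j\ge0$ with $\epsilon_{k-jL}=1$. It is finite almost surely.

Divide time, including negative time, into *cycles* of length $L$. In $\Sigma_0$ a cycle starts at time $0$, and in the other $\Sigma_\phi$ the division is shifted. Divide each cycle into $\nu+2$ *rounds* of $d+2$ steps, with types $0,1,\dots,\nu,*$ in this order.

The *coin* of a round is $\omega_k$, where $k$ is the time of its next-to-last step. A *pulse* is a coin equal to $1$ in a round of type $i\le\nu$. The *register* $\sigma^i$ is the value of $\eta_k$ at the coin of the latest completed round of type $i$. Write $\sigma=(\sigma^0,\dots,\sigma^\nu)$.

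Let $s=(s^0,\dots,s^\nu)$ be variables, with $s^i=(s^i_0,\dots,s^i_{r-1})'$. Let $H_i$ multiply the block $s^i$ by $\rho S$ and fix the other blocks, and put $H=H_0\cdots H_\nu$. A round of type $i$ without a pulse replaces $\sigma$ by $H_i\sigma$. A round of type $*$ leaves $\sigma$ unchanged, and its coin never enters any register.

Let $G(s)=\prod_is_0^i$. Let $F(s)$ be the form that is linear in each block and satisfies

$$F(v(j_0),\dots,v(j_\nu))=p(n,j_1-j_0,\dots,j_\nu-j_0)^2.\tag{16}$$

It is obtained by expanding the right side and replacing $j_i^l$ by $s^i_l$, for $0\le l<r$. The right side is unchanged when all $j_i$ increase by one, and the vectors $v(j)$ span $\mathbb R^r$. Hence

$$F\circ H=\rho^{\nu+1}F.\tag{17}$$

Every register is a nonnegative combination of the $v(j)$. If $n\notin\mathcal H$, the right side of (16) is at least $1$ at all integer points. Therefore

$$n\notin\mathcal H\quad\Longrightarrow\quad F(\sigma)\ge G(\sigma).\tag{18}$$

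*The plant.* Put $b=(2\Lambda)^L$, and choose an integer $K$ with $(5/4)^K>b^2$. Let $\mathcal U$ be the space of polynomials in $s$ that are homogeneous of degree $K$ in each block. Define $\mathcal U_i$ in the same way, but with degree $K-1$ in block $i$. Set

$$\mathcal W=\mathcal U\oplus\mathcal U_0\oplus\cdots\oplus\mathcal U_\nu .$$

We identify a polynomial with its vector of coefficients. The state is $(z,w,o)\in\mathcal W\times\mathbb R\times\mathbb R$.

During the first $d$ steps of each round the state is held fixed. In a round of type $i\le\nu$ with coin $\omega_k$, the last two steps are

$$z\leftarrow z\circ H_i^{-1}+\epsilon_k\alpha,\qquad\text{then}\qquad z\leftarrow z+(h's^i-\zeta_k)\beta,\tag{19}$$

with inputs $\alpha\in\mathcal W$ and $\beta\in\mathcal U_i$. In a round of type $*$, step $k$ is

$$z\leftarrow2bz+cF^K+\omega_kwG^K,\qquad w\leftarrow w/b,\qquad o\leftarrow c,\tag{20}$$

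with input $c\in\mathbb R$, and step $k+1$ is idle.

These steps have the form (14), because $\epsilon_k$ is affine in $\omega_k$, and $\zeta_k$ is affine in $\xi_k$ and is used at time $k+1$. Only the column of the input $c$ depends on $n$. Thanks to the $d$ idle steps, the inputs of a round may depend on everything that happened before that round.

*"Necessity":* Let $n\in\mathcal H$, and start $\Sigma_0$ from $(z,w,o)=(0,1,0)$ with zero initial inputs. Suppose that some control gives $E|x_k|^2\le C\Lambda^k$. Then $\sum_k(2\Lambda)^{-k}E|x_k|^2<\infty$. By Fubini's theorem we can fix a history $(\omega_j)_{j<0}$ for which

$$E\big[|x_k|^2\mid\mathcal F_{-1}\big]\le C(2\Lambda)^k\quad\text{for all }k.$$

Each value of $(\omega_0,\dots,\omega_{k-1})$ has probability $2^{-k}$. So $|x_k|\le C(2\Lambda)^k$ on every continuation of this history. The registers are bounded. Hence the scalar $y=z(\sigma)$ and the input $c$, which is stored in $o$, satisfy

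$$|y|+|c|\le Cb^m\quad\text{at the end of cycle }m,\ \text{on every path}.\tag{21}$$

A round (19) without a pulse leaves $y$ unchanged, whatever the inputs are. Indeed $\epsilon_k=0$, the new register vector is $H_i\sigma$, and $h's^i-\zeta_k$ vanishes there. A round (20) gives

$$y\leftarrow2by+cF(\sigma)^K+\omega_kwG(\sigma)^K.\tag{22}$$

Choose integers $j_0,\dots,j_\nu\ge0$ at which (16) vanishes, and let $m>\max_ij_i$. Consider a path with exactly one pulse of each type $i$ at nonnegative times, placed in cycle $m-j_i$. At the $*$-round of cycle $m$,

$$|\sigma^i-\rho^{j_i}v(j_i)|\le\sum_{j\ge m}\rho^j|v(j)|\le C(4/5)^m .$$

At that round we therefore have $|F(\sigma)|\le C(4/5)^m$, and also $G(\sigma)\ge\rho^{j_0+\cdots+j_\nu}$. By (17), the bound on $F(\sigma)$ holds at all later $*$-rounds as well.

Take two such paths that differ only in the $*$-coin of cycle $m$. They have the same registers at all times. Let $\Delta_t$ be the difference between their values of $y$ at the end of cycle $m+t$. The input $c$ of cycle $m$ is chosen before that coin is seen, so

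$$|\Delta_0|=2b^{1-m}G(\sigma)^K\ge b^{-m}/C.$$

For $t\ge1$, (21) and (22) give

$$|\Delta_t-2b\Delta_{t-1}|\le Cb^{m+t}(4/5)^{Km},\qquad|\Delta_t|\le Cb^{m+t}.$$

The second bound shows that $(2b)^{-t}\Delta_t\to0$. Dividing the first by $(2b)^t$ and summing over $t$ gives $|\Delta_0|\le Cb^m(4/5)^{Km}$. Thus

$$1\le C\big(b^2(4/5)^K\big)^m$$

for all large $m$, with $C$ independent of $m$. This contradicts the choice of $K$. So these initial data are $\Lambda$-divergent.

*"Sufficiency":* Let $n\notin\mathcal H$, and consider any $\Sigma_\phi$. We first prove a steering statement.

*Claim.* Suppose that at the start of a cycle all registers have age at most $\tau$. For every $z\in\mathcal W$ there is a *plan*, that is, a list of inputs $\beta,c$ for the next $r$ cycles, which takes $z$ to $0$ if $w=0$ and no pulse occurs. The plan is linear in $z$ and measurable in $\sigma$, and its norm is at most $C(7/5)^\tau|z|$.

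To prove this, follow the polynomial $(2b)^{-l}z\circ P$, where $l$ counts the completed $*$-rounds and $P$ is the product of the maps $H_i$ of the completed rounds. Let $\sigma$ denote the registers at the start, and put $\varphi_m=h'(\rho S)^m$. In the round of type $i$ in the $m$th cycle, the polynomial increases by

$$(2b)^{1-m}(\varphi_ms^i-\varphi_m\sigma^i)\,(\beta\circ P).$$

In the first $*$-round it increases by $(2b)^{-1}\rho^{(\nu+1)K}cF^K$, by (17). We take $c=0$ afterwards. Up to fixed invertible changes of the inputs, it is therefore enough to solve

$$z=cF^K+\sum_{i=0}^\nu\sum_{m=1}^r(\varphi_ms^i-\varphi_m\sigma^i)\beta_{im},\qquad\beta_{im}\in\mathcal U_i .\tag{23}$$

Substitute $|\sigma^i|s^i$ for $s^i$, and divide by $\prod_i|\sigma^i|^K$. By homogeneity, (23) keeps its form and its unknowns. The registers are replaced by $\hat\sigma^i=\sigma^i/|\sigma^i|$. The polynomial $z$ is replaced by the polynomial $\hat z$ obtained by dividing its $\mathcal U_i$-component by $|\sigma^i|$, for each $i$. Let $\mathcal L_{\hat\sigma}$ be the linear map that sends $(\beta_{im})$ to the resulting double sum.

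We show that the image of $\mathcal L_{\hat\sigma}$ is the hyperplane of polynomials in $\mathcal W$ that vanish at $\hat\sigma$. It is clearly contained in that hyperplane. The functions $j\mapsto\varphi_mv(j)$, $1\le m\le r$, are nonzero multiples of consecutive translates of a polynomial of degree $r-1$. They are therefore linearly independent, and the $\varphi_m$ span all linear forms on $\mathbb R^r$. So the image contains $(\varphi s^i-\varphi\hat\sigma^i)\beta$ for every linear form $\varphi$ and every $\beta\in\mathcal U_i$.

Choose coordinates in each block such that $\hat\sigma^i=(1,0,\dots,0)'$. Modulo the image, a monomial of $\mathcal U_i$ equals its product with the first coordinate of block $i$, and this product lies in $\mathcal U$. A monomial of $\mathcal U$ that contains any coordinate other than the first coordinates lies in the image. Only one monomial remains. So the image has codimension at most one and equals the hyperplane.

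Thus $\mathcal L_{\hat\sigma}$ has constant rank on a compact product of spheres. Its Moore–Penrose inverse is consequently continuous and bounded there. A solution of (23) is

$$c=\hat z(\hat\sigma)/F(\hat\sigma)^K,\qquad(\beta_{im})=\mathcal L_{\hat\sigma}^\dagger(\hat z-cF^K).$$

A register of age $\tau_i$ satisfies

$$\rho^{\tau_i}\le\sigma^i_0\le|\sigma^i|\le C(1+\tau_i)^{r-1}\rho^{\tau_i}.$$

Hence $|\hat z|\le(4/3)^\tau|z|$. By (18), $F(\hat\sigma)\ge G(\hat\sigma)\ge C^{-1}(1+\tau)^{-(r-1)(\nu+1)}$. Since $4/3<7/5$, the claim follows.

We now define the controller. Use zero inputs until the first complete cycle, which we number $1$. At its start, make a plan for the whole of $z$. At the start of every later cycle, make a plan for the term $\omega_kwG^K$ that has just been added by (20). Apply the sums of the inputs $\beta,c$ prescribed by all active plans. In a round of type $i\le\nu$, also apply

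$$\alpha=-z\circ H_i^{-1}-(h's^i-\rho h'S\sigma^i-1)\beta,$$

where $z$ and $\sigma^i$ are the values at the start of the round. All these inputs are known at that time.

If there is no pulse, $\alpha$ has no effect and the plans proceed as designed. If there is a pulse, then $\zeta_k=\rho h'S\sigma^i+1$, so (19) ends with $z=0$. In that case all plans are discarded.

Let $\tau$ be the largest age among $\eta_{-1},\dots,\eta_{-L}$. At the start of cycle $m$, all registers have age at most $\tau+m$, and the new plan concerns a polynomial of norm at most $Cb^{-m}$. The plan lasts at most $r$ cycles. Its inputs and its contribution to $z$ are therefore bounded by $C(7/5)^{\tau+m}b^{-m}$. At most $r$ plans are active at once, and $7/(5b)\le\Lambda^{-L}$. By linearity,

$$|x_k|+|u_k|\le C(7/5)^\tau\Lambda^{-k},$$

with $C$ deterministic. Finally, $P(\tau\ge t)\le L2^{-t}$ and $(7/5)^2<2$, so $E(7/5)^{2\tau}<\infty$. Hence all initial data of every $\Sigma_\phi$ are $\Lambda$-stabilizable. Lemma 1 completes the proof. ∎

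**Remark 3:** The stabilizing controller is linear, with gains that depend on the past noise. These gains are square integrable but not uniformly bounded. The divergence statement covers all adapted controls, including nonlinear ones.

**Corollary 1:** In the settings of Theorems 1 and 2, the positive instances of Problems 1 and 2 are not recursively enumerable. In particular, one cannot compute from each instance a sequence of finite systems of polynomial equations and inequalities over $\mathbb Q$ such that the instance is positive exactly when one of these systems has a real solution.

**Proof:** The solvable instances of PCP(7) and the set $\mathcal H$ are recursively enumerable and undecidable. Their complements are therefore not recursively enumerable. Theorems 1 and 2 reduce these complements to the positive instances. Real solvability of a polynomial system is decidable [18], so sequences of the stated kind would enumerate the positive instances. ∎

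This excludes complete hierarchies of LMIs or sum-of-squares tests, and finite families of algebraic Riccati equations, whenever their coefficients are rational and computable from the instance. Characterizations by functional Riccati equations remain possible, but the solvability of such equations is then itself undecidable.

## IV. CONCLUSIONS

The effective theory of white multiplicative noise does not extend to general colored noise. For every input delay $d$, finiteness of the LQ cost from a given initial state is undecidable under Gaussian moving-average noise of order $d+3$. Mean-square stabilizability is undecidable under a fixed stable autoregressive noise with binary innovations. In both settings no algorithm can even separate a prescribed exponential decay from a prescribed exponential growth.

The constructions use many states and inputs, and we have not tried to reduce their number. They leave open the delay-free Problem 1 for orders $1$ and $2$, and the decidability of stabilization from all initial states when the innovations are Gaussian.
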